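\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathsf e}
\newcommand{\dz}{\operatorname{dz}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ldet}{\lambda_{\mathrm{det}}}
\newcommand{\lran}{\lambda_{\mathrm{ran}}}
\newcommand{\mdet}{m_{\mathrm{det}}}
\newcommand{\mran}{m_{\mathrm{ran}}}

\title{Below the Quadratic Bound: Deterministic and Random Sampling for Near-Minimax State Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an observable scalar-output linear system with $n$ states and bounded measurement noise, $n^2$ samples are known to attain the continuous-history minimax error in the $\ell_\infty$ norm. We ask how many are needed to come within a factor $1+\varepsilon$. With deterministic sampling, a fixed tolerance saves little: for each fixed $\varepsilon$, however large, some systems need $\Omega(n^2/\log n)$ samples. For $2n\le m\le n^2$, the worst-case factor lost with $m$ samples is $n/\sqrt m$ up to a factor $O(\sqrt{\log n})$, and up to constants when $m\le n^{2-\beta}$ with $\beta>0$ fixed. Random sampling times change the exponent. Suppose that the noise is arbitrary within a known bound but does not depend on the random draw, and that the error bound must hold with probability $3/4$. Then the worst-case number of samples is $\Theta(n^{3/2}/\varepsilon)$ for $100\log n/\sqrt n\le\varepsilon\le\sqrt n/400$. The upper bounds cover time-varying systems and use times selected in advance. The lower bounds hold for Hurwitz time-invariant systems in suitably chosen coordinates, even with adaptive sampling and nonlinear estimation.
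\end{abstract}

\section{Introduction}

A finite-memory observer computes the current state from a limited number of past outputs. When these outputs are noisy, each discarded measurement may increase the guaranteed error. A designer therefore needs to know how much accuracy a given number of measurements can retain.

Reconstruction from finitely many noise-free outputs goes back to Gilchrist \cite{gilchrist}. For unknown-but-bounded errors, Belforte, Bona, and Frediani studied optimal sampling schedules \cite{belforte}. The closest work to ours is that of Baranowski \cite{baranowski}, who takes the minimax $\ell_\infty$ error of the complete output history as the benchmark. He proves that $n^2$ samples attain it for every observable scalar-output linear time-varying (LTV) system with $n$ states, and that this count is sharp. His linear time-invariant (LTI) examples need $n+1$ samples, and he leaves the worst LTI case open. These results concern exact equality with the benchmark, called saturation. They do not quantify the loss when far fewer than $n^2$ samples are available.

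Approximation theory supplies one point of that trade-off. Krieg, Pozharska, Ullrich, and Ullrich show that $2n$ points determine the uniform norm on any $n$-dimensional function space within a factor $O(\sqrt n)$ \cite{krieg}; see \cite{barvinok} for the counterpart in convex geometry. Hence $2n$ samples lose at most that factor in state reconstruction. The same route cannot give a constant loss with few samples, because discretizing the uniform norm within a constant can take exponentially many points \cite{kashin}.

Random selection of measurements is a standard protection against adversarial errors in active regression \cite{chen,musco}. The guarantees there concern a norm of the fitted residual. Our problem requires all $n$ state coordinates to be accurate at once, relative to the best noise gain of the particular system.

This raises two questions. Does the quadratic requirement persist when some loss of accuracy is accepted? If so, can random measurement times avoid it? Let $\mdet(n,\varepsilon)$ and $\mran(n,\varepsilon)$ be the worst-case numbers of deterministic and random samples needed to come within a factor $1+\varepsilon$ of the benchmark. In the random case the noise is any bounded signal fixed independently of the draw, and the guarantee holds with probability $3/4$.

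Our main result answers both questions. For every fixed $\varepsilon>0$, as $n\to\infty$,
\begin{equation}
 \mran(n,\varepsilon)=\Theta(n^{3/2}),
 \qquad
 \Omega(n^2/\log n)\le\mdet(n,\varepsilon)\le n^2 .
\end{equation}
We also determine the dependence on the tolerance. The random count has order $n^{3/2}/\varepsilon$ for $100\log n/\sqrt n\le\varepsilon\le\sqrt n/400$. For fixed $0<\beta<1/2$, the deterministic count has order $n^2$ at $\varepsilon=n^{-\beta}$ and order $n^{2-2\beta}$ at $\varepsilon=n^\beta$. All these statements hold for the LTV class and also for its Hurwitz LTI subclass. The logarithmic gap in the deterministic count at fixed $\varepsilon$ is not closed here.

Section~\ref{sec:problem} defines the two sampling models, and Section~\ref{sec:main} states the bounds. Section~\ref{sec:upper} constructs the estimators. Section~\ref{sec:lti} reduces the lower bounds to problems about trigonometric sums, and Section~\ref{sec:discussion} discusses limitations. The appendices contain the three lower-bound constructions.

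\section{Problem formulation}
\label{sec:problem}

\subsection{The system and its continuous-history error}

We use the model of \cite{baranowski}. Consider
\begin{equation}
 \dot x=A(t)x+B(t)u,\qquad y=C(t)x+v,
\end{equation}
with $n\ge2$ states, scalar output, known continuous matrices, and known input. Fix the current time $t$ and a horizon $T>0$, and write $x=x(t)$. After the forced response is removed and the noise is indexed by delay, the measurement at delay $\tau$ is
\begin{equation}
 z(\tau)=h(\tau)x+v(\tau),\qquad
 h(\tau)=C(t-\tau)\Phi(t-\tau,t),\qquad 0\le\tau\le T,
\end{equation}
where $\Phi$ is the transition matrix. The noise is any Borel function with $|v|\le\delta$, and $\delta>0$ is known. The system is \emph{observable} if the rows $h(\tau)$ span $\R^n$. We assume this throughout.

The continuous-history gain is
\begin{equation}
 \gamma=\max\Big\{\|x\|_\infty:\ \max_{\tau\in[0,T]}|h(\tau)x|\le1\Big\}.
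\end{equation}
The following representation is the content of the $n^2$ upper bound in \cite{baranowski}.

\begin{lemma}[Coordinate measures]
\label{lem:rep}
For each $j\in\{1,\dots,n\}$ there are a probability measure $\nu_j$ supported on at most $n$ delays and a function $\sigma_j$ with $|\sigma_j|\le\gamma$ such that
\begin{equation}
 x_j=\int\sigma_j(\tau)\,h(\tau)x\,d\nu_j(\tau)\qquad\text{for all }x\in\R^n.
 \label{eq:rep}
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha_j=\max\{x_j:\|hx\|_\infty\le1\}\le\gamma$. By polarity, $e_j^T/\alpha_j$ is a boundary point of the compact convex set $\operatorname{conv}\{\pm h(\tau)\}$. Carath\'eodory's theorem in a supporting hyperplane writes it as a convex combination of at most $n$ signed rows. The convex weights define $\nu_j$, and the signs multiplied by $\alpha_j$ define $\sigma_j$.
\end{proof}

Consequently the estimator
\begin{equation}
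 x^{\mathrm c}_j=\int\sigma_jz\,d\nu_j
 \qquad\text{satisfies}\qquad
 \|x^{\mathrm c}-x\|_\infty\le\delta\gamma .
 \label{eq:ideal}
\end{equation}

\subsection{Deterministic and random schedules}

A \emph{deterministic $m$-sample method} reads $z$ at no more than $m$ delays and returns an estimate $\widehat x$. Each delay may depend on the values already read, and the delays may be visited in any order. A \emph{random method} first draws a seed and then runs a deterministic method that depends on it. All maps are assumed measurable.

The \emph{radius} of a method is the infimum of the numbers $\rho$ such that
\begin{equation}
 \mathbb P\{\|\widehat x-x\|_\infty>\rho\}\le\tfrac14
 \quad\text{for every fixed $x$ and every fixed $v$ with }|v|\le\delta.
 \label{eq:radius}
\end{equation}
Only the seed is random. For a deterministic method, the radius is the usual worst-case error. Define the \emph{losses} $\ldet(h,m)$ and $\lran(h,m)$ as the infimal radii in the two classes, divided by $\delta\gamma$. By scaling, they do not depend on $\delta$. Moreover,
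\begin{equation}
 1\le\lran(h,m)\le\ldet(h,m),\qquad \ldet(h,n^2)=1.
 \label{eq:basic}
\end{equation}
For the first inequality, choose $x$ with $\|hx\|_\infty\le\delta$ and $\|x\|_\infty=\delta\gamma$. Both $x$ and $-x$ can produce $z\equiv0$, so for one of them the error is at least $\delta\gamma$ with probability at least $1/2$. The final equality follows from \eqref{eq:ideal}.

Finally, $\mdet(n,\varepsilon)$ is the least $m$ such that $\ldet(h,m)\le1+\varepsilon$ for every observable $n$-state system, and $\mran(n,\varepsilon)$ is defined in the same way. Logarithms are natural.

\section{The sample--accuracy bounds}
\label{sec:main}

In the statements below, $c_1,c_2>0$ are absolute constants. A \emph{Hurwitz LTI system} is an observable scalar-output $n$-state system with constant matrices whose eigenvalues have negative real parts. The systems in the lower bounds may depend on $n$ and $m$, but not on the method. Rescaling time places them on any prescribed horizon.

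\begin{theorem}[Random sampling]
\label{thm:ran}
\leavevmode
\begin{enumerate}
\item[(a)] For every observable LTV system and every $m\ge2n$,
\begin{equation}
 \boxed{\ \lran(h,m)\le1+c_1\left(\frac{n^{3/2}}{m}+\sqrt{\frac{n\log n}{m}}\right).\ }
 \label{eq:ran-upper}
\end{equation}
The bound is achieved by a method whose delays do not depend on the data.
\item[(b)] If $2n\le m\le2^{-14}n^2/\log n$, there is a Hurwitz LTI system with
\begin{equation}
 \boxed{\ \lran(h,m)\ge1+\frac{n^{3/2}}{100\,m}.\ }
\end{equation}
\end{enumerate}
\end{theorem}

In the range of part (b), the square-root term in \eqref{eq:ran-upper} is smaller than $n^{3/2}/m$. The two parts then determine the worst-case excess loss $\lran-1$ up to an absolute constant.

\begin{theorem}[Deterministic sampling]
\label{thm:det}
\leavevmode
\begin{enumerate}
\item[(a)] For every observable LTV system and $2n\le m\le n^2$, a fixed schedule and a linear estimator give
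\begin{equation}
 \boxed{\ \ldet(h,m)\le\frac{40\,n}{\sqrt m}.\ }
\end{equation}
\item[(b)] For $2n\le m\le n^2$, there is a Hurwitz LTI system with
\begin{equation}
 \boxed{\ \ldet(h,m)\ge\frac{c_2\,n}{\sqrt m}\,
 \max\left\{\frac1{\sqrt{\log n}},\ \frac{\log(2n^2/m)}{\log n}\right\}.\ }
 \label{eq:det-lower}
\end{equation}
\item[(c)] For every $\beta>0$ there is $c_\beta>0$ such that, for all sufficiently large $n$, some Hurwitz LTI system has $\ldet(h,m)>1+n^{-\beta}$ for all $m\le c_\beta n^2$.
\end{enumerate}
\end{theorem}

If $m\le n^{2-\beta}$, the maximum in \eqref{eq:det-lower} is at least $\beta$, so parts (a) and (b) agree up to a constant depending on $\beta$.

\begin{corollary}[Numbers of measurements]
\label{cor:counts}
If $100\log n/\sqrt n\le\varepsilon\le\sqrt n/400$, then
\begin{equation}
 \mran(n,\varepsilon)=\Theta(n^{3/2}/\varepsilon)
\end{equation}
with absolute constants. As $n\to\infty$, the two counts have the orders in Table~\ref{tab:counts}. The same statements hold if the worst case is taken only over Hurwitz LTI systems.
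\end{corollary}

\begin{table}[ht]
\centering
\caption{Worst-case numbers of samples for a loss of at most $1+\varepsilon$. Here $0<\beta<1/2$ is fixed. Constants may depend on $\beta$ or on the fixed $\varepsilon$.}
\label{tab:counts}
\begin{tabular}{lcc}
\toprule
Tolerance & Deterministic & Random\\
\midrule
$\varepsilon=n^{-\beta}$ & $\Theta(n^2)$ & $\Theta(n^{3/2+\beta})$\\
$\varepsilon>0$ fixed & between $\Omega(n^2/\log n)$ and $n^2$ & $\Theta(n^{3/2})$\\
$\varepsilon=n^{\beta}$ & $\Theta(n^{2-2\beta})$ & $\Theta(n^{3/2-\beta})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
For $m=\lceil Kn^{3/2}/\varepsilon\rceil$ with $K\ge1$, the bracket in \eqref{eq:ran-upper} is at most $\varepsilon(K^{-1}+K^{-1/2})$. A large absolute $K$ gives the upper bound. The value $m=\lfloor n^{3/2}/(200\varepsilon)\rfloor$ lies in the range of Theorem~\ref{thm:ran}(b), which gives a loss of at least $1+2\varepsilon$.

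The deterministic upper bounds are \eqref{eq:basic} and Theorem~\ref{thm:det}(a). In the order of the rows, the lower bounds follow from Theorem~\ref{thm:det}(c), the first term of the maximum in \eqref{eq:det-lower}, and its second term.
\end{proof}

To compare the two laws, write $m=nr$, so that $r$ samples are available per coordinate. The deterministic bound is of order $\sqrt{n/r}$, whereas the random excess loss is of order $\sqrt n/r$. The estimator of Section~\ref{sec:random} gains one factor $\sqrt r$ by fitting the output and a second by averaging the remaining residual at fresh times.

\section{Reconstruction for time-varying systems}
\label{sec:upper}

\subsection{Sharing measurements among coordinates}

We use the sparsification theorem of Batson, Spielman, and Srivastava \cite{bss}. If finitely many vectors $p_i$ span a space of dimension $k$ and $d>1$, there are weights $\omega_i\ge0$, at most $\lceil dk\rceil$ of them nonzero, with
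\begin{equation}
 \sum_ip_ip_i^T\preceq\sum_i\omega_ip_ip_i^T\preceq
 \Big(\frac{\sqrt d+1}{\sqrt d-1}\Big)^2\sum_ip_ip_i^T .
 \label{eq:bss}
\end{equation}
The next consequence is standard; compare \cite[Lemma~11]{krieg}.

\begin{lemma}
\label{lem:sparse}
For every finitely supported probability measure $\nu$ on $[0,T]$, there is a set $S$ of at most $2n$ delays such that
\[
 \|hx\|_{L_2(\nu)}\le14\max_{\tau\in S}|h(\tau)x|\qquad\text{for all }x\in\R^n.
\]
\end{lemma}

\begin{proof}
Let $\nu$ have masses $\mu_i$ at the delays $\tau_i$. Apply \eqref{eq:bss} with $d=4/3$ to $p_i=\sqrt{\mu_i}\,(h(\tau_i),1)^T$. The set $S$ of delays with nonzero weight has size at most $\lceil4(n+1)/3\rceil\le2n$. The last diagonal entry of the upper inequality gives $\sum_i\omega_i\mu_i\le(7+4\sqrt3)^2<14^2$. The lower inequality gives
$\|hx\|_{L_2(\nu)}^2\le\sum_i\omega_i\mu_i(h(\tau_i)x)^2\le14^2\max_S|hx|^2$.
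\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(a)]
Let $k=\lfloor m/(2n)\rfloor\ge m/(4n)$. Partition the coordinates into $k$ groups of size at most $\lceil n/k\rceil\le8n^2/m$. For each group $J$, apply Lemma~\ref{lem:sparse} to $\nu_J=|J|^{-1}\sum_{j\in J}\nu_j$. The union $S$ of the resulting sets has at most $m$ points. For $j\in J$, equation \eqref{eq:rep} gives
\[
 |x_j|\le\gamma\|hx\|_{L_2(\nu_j)}
 \le\gamma\sqrt{|J|}\,\|hx\|_{L_2(\nu_J)}
 \le\frac{40\gamma n}{\sqrt m}\max_S|hx| .
\]
By the Hahn--Banach theorem, $x_j$ is a fixed linear combination of the values $h(\tau)x$, $\tau\in S$, with coefficients of $\ell_1$ norm at most $40\gamma n/\sqrt m$. Applying these coefficients to $z$ gives the estimator.
\end{proof}

\subsection{A three-stage estimator with random delays}
\label{sec:random}

By the Kiefer--Wolfowitz theorem \cite{kw} (see also \cite[Proposition~9]{krieg}), there is a finitely supported probability measure $\nu_0$ such that
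\begin{equation}
 M=\int h^Th\,d\nu_0\succ0,\qquad h(\tau)M^{-1}h(\tau)^T\le n\quad\text{for all }\tau.
 \label{eq:kw}
\end{equation}
Write $\|w\|_M^2=w^TMw$, and let $S_0$ be the set given by Lemma~\ref{lem:sparse} for $\nu_0$. Put $\bar\nu=n^{-1}\sum_{j=1}^n\nu_j$. Let $\clip_\delta(s)$ be the point of $[-\delta,\delta]$ nearest to $s$, and let $\dz(s)=s-\clip_\delta(s)$ be the dead-zone function.

For an integer $r\ge1$, draw delays $\tau_0,\dots,\tau_{nr-1}$ from $\bar\nu$ and, for each $j$, delays $\tau_{j,1},\dots,\tau_{j,r}$ from $\nu_j$. All draws are independent. Together with $S_0$, they form a schedule of at most $2n(r+1)$ delays. The stored values are processed as follows.

\begin{enumerate}
\item \emph{Initial fit.} Let $x^{(0)}$ minimize $\sum_{S_0}(z-hw)^2$ among the states $w$ with $|z-hw|\le\delta$ on $S_0$. The true state is feasible. The minimizer is unique because the rows on $S_0$ have full rank.
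\item \emph{Dead-zone updates.} For $0\le k<nr$, set
\begin{equation}
 d_k=\dz\big(z(\tau_k)-h(\tau_k)x^{(k)}\big),\qquad
 x^{(k+1)}=x^{(k)}+\frac{d_k}{n}M^{-1}h(\tau_k)^T .
 \label{eq:update}
\end{equation}
Let $\bar x$ be the average of $x^{(0)},\dots,x^{(nr-1)}$.
\item \emph{Coordinate corrections.} Return
\begin{equation}
 \widehat x_j=\bar x_j+\frac1r\sum_{i=1}^r\sigma_j(\tau_{j,i})\big(z(\tau_{j,i})-h(\tau_{j,i})\bar x\big).
 \label{eq:correction}
\end{equation}
\end{enumerate}

The update \eqref{eq:update} is a dead-zone projection algorithm from adaptive control \cite{goodwin}, also known in a closely related form as passive--aggressive regression \cite{crammer}. Averaging its iterates is the usual online-to-batch conversion \cite{cesa}, and \eqref{eq:correction} is a control-variate correction. The point of combining them is that one energy inequality bounds the \emph{sum} of the $n$ dead-zone variances in the last stage. The maximum over coordinates then costs no further factor in the leading term.

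\begin{proposition}[Approximation of the continuous-history estimator]
\label{prop:random}
For every $x$ and every $v$ with $|v|\le\delta$,
\begin{equation}
 \E\|\widehat x-x^{\mathrm c}\|_\infty
 \le\delta\gamma\left(\frac{28\sqrt n}{r}+\sqrt{\frac{2\log(2n)}{r}}\right).
 \label{eq:expected}
\end{equation}
\end{proposition}

\begin{proof}
On $S_0$ we have $|h(x^{(0)}-x)|\le2\delta$. Lemma~\ref{lem:sparse} therefore gives $\|x^{(0)}-x\|_M\le28\delta$.

Let $s=z(\tau_k)-h(\tau_k)x^{(k)}$, so that $d_k=\dz(s)$. Then
\[
 d_k\,h(\tau_k)(x-x^{(k)})=d_k\,(s-v(\tau_k))\ge|d_k|(|s|-\delta)=d_k^2 .
\]
Expanding the square and using \eqref{eq:kw} yields
\[
 \|x^{(k+1)}-x\|_M^2\le\|x^{(k)}-x\|_M^2-\frac{2d_k^2}{n}+\frac{d_k^2}{n}.
\]
Thus $\sum_kd_k^2\le n(28\delta)^2$ for every draw.

The function $F(w)=\int\dz(z-hw)^2\,d\bar\nu$ is convex. Since $\tau_k$ is independent of $x^{(k)}$, we have $\E d_k^2=\E F(x^{(k)})$. Jensen's inequality gives
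\begin{equation}
 \E F(\bar x)\le\frac1{nr}\sum_k\E d_k^2\le\frac{(28\delta)^2}{r}.
 \label{eq:energy}
\end{equation}

Now condition on $\bar x$. By \eqref{eq:rep}, the conditional mean of $\widehat x_j$ is $x^{\mathrm c}_j$. Split the residual in \eqref{eq:correction} into its dead-zone and clipped parts. This gives $\widehat x_j-x_j^{\mathrm c}=U_j+V_j$, where $U_j$ and $V_j$ are the centred sample means of $\sigma_j\dz(z-h\bar x)$ and $\sigma_j\clip_\delta(z-h\bar x)$. For the first part,
\[
 \E\Big[\sum_{j=1}^nU_j^2\,\Big|\,\bar x\Big]
 \le\frac{\gamma^2}{r}\sum_{j=1}^n\int\dz(z-h\bar x)^2\,d\nu_j
 =\frac{\gamma^2n}{r}F(\bar x).
\]
With \eqref{eq:energy}, this gives $\E\max_j|U_j|\le28\delta\gamma\sqrt n/r$.

The variables averaged in $V_j$ lie in $[-\delta\gamma,\delta\gamma]$. By Hoeffding's lemma, $V_j$ is conditionally sub-Gaussian with variance parameter $(\delta\gamma)^2/r$. The sub-Gaussian maximal inequality gives $\E\max_j|V_j|\le\delta\gamma\sqrt{2\log(2n)/r}$.
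\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ran}(a)]
For $m\ge4n$, take $r=\lfloor m/(2n)\rfloor-1\ge m/(6n)$. By \eqref{eq:ideal} and Markov's inequality, the radius is at most $\delta\gamma$ plus four times the right-hand side of \eqref{eq:expected}. For $2n\le m<4n$, Theorem~\ref{thm:det}(a) with $2n$ samples gives a loss of at most $29\sqrt n\le116\,n^{3/2}/m$.
\end{proof}

\paragraph{Confidence and feedback.}
The coordinatewise median of $k$ independent runs satisfies the same error bound with probability at least $1-e^{-k/8}$, by Hoeffding's inequality. Also, translating $x$ translates every iterate and $\widehat x$ by the same vector. The error therefore depends only on the noise and the seed. The guarantee thus remains valid when feedback makes the state depend on the schedule, provided that the noise does not.

\section{Time-invariant systems}
\label{sec:lti}

The sharpness example in \cite{baranowski} prescribes $n^2$ information rows and passes a curve through them. An LTI output space must be invariant under differentiation, so this freedom is not available. We choose frequencies instead, and then choose the state coordinates to be prescribed averages of the output.

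Write $\ee(\theta)=\exp(2\pi\mathrm i\theta)$. For a finite symmetric set $\Xi\subset\R$, let $\mathcal Y(\Xi)$ be the space of real functions in the complex span of the functions $\ee(\xi\tau)$, $\xi\in\Xi$. Its real dimension is $|\Xi|$.

A \emph{model problem} consists of such a set with $|\Xi|\le n$, a number $Y<\infty$, and linear functionals $f_1,\dots,f_n$ of norm at most one on $C[0,T]$. The functionals need not be independent. The task is to estimate $(f_j(y))_j$ from samples of $y+v$, where $y\in\mathcal Y(\Xi)$, $\|y\|_\infty\le Y$, and $|v|\le1$. Radii are defined as in \eqref{eq:radius}.

\begin{lemma}[Hurwitz realization]
\label{lem:realize}
Suppose that every deterministic $m$-sample method for a model problem has radius at least $\rho$. Then, for each $\rho'<\rho$, some Hurwitz LTI system has $\ldet(h,m)\ge\rho'$. The same holds for random methods and $\lran$.
\end{lemma}

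\begin{proof}
Adjoin $e^\tau,e^{2\tau},\dots$ to $\mathcal Y(\Xi)$ until the resulting space $\mathcal Z$ has dimension $n$. Give $\mathcal Z$ the uniform norm on $[0,T]$, and choose a basis $g_1,\dots,g_n$ of its dual with $\|g_j\|=1$. In this basis, the determinant of the functionals $f_j+\zeta g_j$ is a monic polynomial in $\zeta$. Hence, for all small $\zeta>0$, the numbers $x_j=(f_j+\zeta g_j)(y)$ are coordinates on $\mathcal Z$.

Let $G$ and $C$ represent differentiation and evaluation at zero in these coordinates. Then $y(\tau)=Ce^{G\tau}x$, and the eigenvalues of $G$ have nonnegative real parts. Thus $A=-G-\zeta I$ is Hurwitz, and
\[
 h(\tau)x=Ce^{-A\tau}x=e^{\zeta\tau}y(\tau).
\]
The system is observable, and $\gamma\le1+\zeta$.

Take $\delta=e^{\zeta T}$. A method of radius $\rho_1$ for this system, applied to $e^{\zeta\tau}(y+v)$, solves the model problem with radius at most $\rho_1+\zeta Y$. The loss is therefore at least $(\rho-\zeta Y)/((1+\zeta)e^{\zeta T})$, which exceeds $\rho'$ for small $\zeta$.
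\end{proof}

The frequencies will come from the following character-sum estimate.

\begin{lemma}[Weil-type bound \cite{katz,perelmuter}]
\label{lem:weil}
Let $q$ be prime, $d\ge2$, and $N=q^d-1$. Let $\alpha$ generate $\mathbb F_{q^d}^{\times}$, and choose integers $a_0,\dots,a_{q-1}$ with $\alpha^{a_k}=\alpha+k$. Then, for all integers $l,l'$ with $N\nmid l$,
\[
 \left|\sum_{k=0}^{q-1}\ee\Big(\frac{la_k}{N}+\frac{l'k}{q}\Big)\right|\le d\sqrt q .
\]
\end{lemma}

The sum is $\sum_{k\in\mathbb F_q}\chi(\alpha+k)\,\ee(l'k/q)$ for a nontrivial multiplicative character $\chi$. The case $q\mid l'$ is due to Katz \cite{katz}. The mixed case is due to Perel'muter and Shparlinski \cite{perelmuter}; see also \cite[Theorem~4.2 and Remark~4.4]{fuwan}. Andersson used Katz's estimate to remove a logarithm from Tur\'an's power-sum problem \cite{andersson}, and it serves the same purpose here.

\paragraph{Outputs hidden from a deterministic schedule.}
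Each coordinate averages the output over its own time window. For any schedule, some window contains few samples. Appendix~\ref{app:det} constructs an output that has a large average over such a window but stays below the noise bound at every sampling time. This output depends on the schedule.

\paragraph{Outputs hidden from a random schedule.}
Here the output must be chosen before the draw. Each coordinate averages about $3m/n$ separated output values. With $n$ frequencies, one of these values can be raised by an amount of order $\sqrt n$, while the output stays within the noise bound outside a neighbourhood of that time. Every method is likely to miss one particular neighbourhood. The coordinate changes by an amount of order $n^{3/2}/m$. Appendix~\ref{app:near} gives the proof, together with that of Theorem~\ref{thm:det}(c).

\section{Discussion and conclusions}
\label{sec:discussion}

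The quadratic sample requirement is not confined to exact saturation or to time-varying dynamics. Up to a logarithm, it persists for every fixed loss factor and for stable time-invariant systems. Theorem~\ref{thm:det}(c) also shows that the worst-case LTI saturation count asked for in \cite{baranowski} has order $n^2$. Random timing lowers the requirement for a fixed loss factor greater than one to order $n^{3/2}$. Choosing later samples from the values of earlier ones does not improve either exponent.

The random guarantee depends on the noise being unable to react to the drawn schedule. It holds at each prescribed reconstruction time, and we do not claim that it holds at all times simultaneously. The constants are large, so the improvement over $n^2$ is asymptotic. The lower bounds use lightly damped oscillatory modes and coordinates adapted to the construction. Structured systems can need far fewer samples, as the totally positive examples of \cite{baranowski} show. All results assume exact dynamics and no process disturbance.

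Three ranges are not settled here. The deterministic count has a gap of at most a logarithmic factor when $\varepsilon$ is neither polynomially small nor polynomially large. The random count is not determined when $\varepsilon$ is much smaller than $\log n/\sqrt n$. Budgets between $n$ and $2n$ are not treated. It would also be useful to know whether a linear estimator, or one that does not use $\delta$, can attain the rate of Theorem~\ref{thm:ran}.

\appendix

\section{Proof of the deterministic trade-off}
\label{app:det}

We prove Theorem~\ref{thm:det}(b). Put $b_0=\lfloor n^2/(28m)\rfloor$. If $b_0<2$, the right-hand side of \eqref{eq:det-lower} is at most one for small $c_2$, and \eqref{eq:basic} suffices. Assume $b_0\ge2$, so that $b_0\ge n^2/(56m)$.

\subsection{An output that is small at every sampling time}

Suppose that $\eta>0$ and integers $N\ge n$ and $a_1,\dots,a_b$, with $b\le b_0$, satisfy
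\begin{equation}
 \kappa(l):=\frac1b\sum_{k=1}^b\cos\frac{2\pi la_k}{N},
 \qquad |\kappa(l)|\le\eta\quad\text{whenever }N\nmid l.
 \label{eq:bias}
\end{equation}
We show that some Hurwitz LTI system has $\ldet(h,m)\ge1/(5\eta)$.

\paragraph{The model problem.}
Let $T=1$ and $r=\lceil6m/n\rceil$. Since $m\ge2n$, we have $r+1\le7m/n$. Set
\[
 \Xi=\{\xi\in\Z:\ |\xi|<(r+1)N,\ \xi\equiv\pm a_k\ (\mathrm{mod}\ N)\text{ for some }k\}.
\]
Each residue class contributes at most $2(r+1)$ elements, so $|\Xi|\le4b(r+1)\le n$.

The normalized Fej\'er kernel
\[
 \psi(\tau)=\Big|\frac1N\sum_{k=0}^{N-1}\ee(k\tau)\Big|^2
 =\sum_{|k|<N}\frac{N-|k|}{N^2}\,\ee(k\tau)
\]
takes values in $[0,1]$. Its Fourier coefficients show that the translates $\psi_j(\tau)=\psi(\tau-j/N)$ satisfy
\begin{equation}
 \sum_{j=1}^N\psi_j=1,\qquad N\int_0^1\psi_j=1,\qquad
 N\int_0^1\psi_j^2=\frac{2N^2+1}{3N^2}\ge\frac23 .
 \label{eq:fejer}
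\end{equation}
Take $f_j(y)=N\int_0^1y\psi_j$ for $1\le j\le n$, and $Y=1+1/\eta$.

\paragraph{Vanishing on the schedule.}
Fix a deterministic $m$-sample method, and let $S$ be the set of delays it reads when all data are zero. Define the unit vectors
\[
 \mathbf a(\tau)=(rN)^{-1/2}\big(\ee(k\tau)\big)_{k=0}^{rN-1}\in\mathbb C^{rN}.
\]
Let $\Pi$ be the orthogonal projection onto the span of $\{\mathbf a(\tau):\tau\in S\}$, and put $P(\tau)=1-\|\Pi\mathbf a(\tau)\|_2^2$. This is a real trigonometric polynomial of degree less than $rN$, and
\[
 0\le P\le1,\qquad P=0\text{ on }S,\qquad
 \int_0^1(1-P)=\frac{\operatorname{tr}\Pi}{rN}\le\frac{m}{rN}.
\]
Since $\sum_{j\le n}\psi_j^2\le1$, some $j\le n$ has $N\int_0^1(1-P)\psi_j^2\le m/(nr)\le1/6$. For this $j$, the polynomial $g=P\psi_j$ has degree less than $(r+1)N$ and vanishes on $S$. By \eqref{eq:fejer}, $f_j(g)\ge1/2$.

\paragraph{Restricting the frequencies.}
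Define
\[
 y(\tau)=\sum_{l=0}^{N-1}\kappa(l)\,g(\tau-l/N).
\]
Its Fourier coefficient at $\xi$ is that of $g$ multiplied by $\sum_l\kappa(l)\ee(-\xi l/N)$. This factor vanishes unless $\xi\equiv\pm a_k$ modulo $N$ for some $k$. Hence $y\in\mathcal Y(\Xi)$. Since $\kappa(0)=1$, equations \eqref{eq:bias} and \eqref{eq:fejer} give
\[
 |y(\tau)-g(\tau)|\le\eta\sum_{l=1}^{N-1}\psi_j(\tau-l/N)\le\eta .
\]
Thus $|y|\le\eta$ on $S$, $\|y/\eta\|_\infty\le Y$, and $f_j(y)\ge1/2-\eta$.

The signals $\pm y/\eta$, with noises $\mp\clip_1(y/\eta)$, give zero data on $S$. By induction on the number of samples read, the method uses the same delays and returns the same estimate for both. Its radius is therefore at least $1/(2\eta)-1$. Lemma~\ref{lem:realize} and \eqref{eq:basic} give a Hurwitz LTI system with
\[
 \ldet(h,m)\ge\max\Big\{1,\ \frac1{2\eta}-\frac32\Big\}\ge\frac1{5\eta}.
\]

\subsection{Two choices of frequencies}

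The first choice is random, as in \cite{erdos}. Take $N=n$ and $b=b_0$, and choose the $a_k$ independently and uniformly modulo $n$. For $n\nmid l$, each cosine in \eqref{eq:bias} has mean zero. Hoeffding's inequality gives $\mathbb P\{|\kappa(l)|>\eta\}\le2e^{-b\eta^2/2}$. A union bound over $n-1$ residues shows that \eqref{eq:bias} can be met with $\eta=\sqrt{2\log(2n)/b_0}$. This proves the bound with the first term of the maximum in \eqref{eq:det-lower}.

For the second term, choose a prime $q$ with $b_0/2\le q\le b_0$, and let $d$ be the least integer with $q^d>n$. Since $q\le n$, we have $2\le d\le2\log n/\log q$. Lemma~\ref{lem:weil} with $l'=0$ gives \eqref{eq:bias} with $N=q^d-1\ge n$, $b=q$, and $\eta=d/\sqrt q$. Also $2n^2/m\le224q\le q^9$. Hence
\[
 \frac1\eta\ge\frac{n}{\sqrt{112\,m}}\cdot\frac{\log(2n^2/m)}{18\log n}.
\]
Taking the better of the two choices proves Theorem~\ref{thm:det}(b).\qed

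\section{Proofs of the bounds on excess loss}
\label{app:near}

\subsection{Interpolation without overshoot}

To obtain losses close to one, the output must stay within the noise bound between grid points as well as on them. We use Fej\'er-type interpolation. For a bounded sequence $u$ on $\Z$, put
\[
 \mathcal Iu(\tau)=\sum_{l\in\Z}u(l)\varphi(\tau-l),\qquad
 \varphi(\tau)=\Big(\frac{\sin\pi\tau}{\pi\tau}\Big)^2 .
\]
Then $\mathcal Iu=u$ on $\Z$. The Fourier transform of $\varphi$ is $\max\{1-|\xi|,0\}$. For $0\le\omega<1$, Poisson summation gives
\begin{equation}
 \sum_{l\in\Z}\ee(\omega l)\varphi(\tau-l)=(1-\omega)\,\ee(\omega\tau)+\omega\,\ee((\omega-1)\tau).
 \label{eq:poisson}
\end{equation}
In particular, $\sum_l\varphi(\tau-l)=1$ and $\|\mathcal Iu\|_\infty\le\|u\|_\infty$. If $u$ is a finite trigonometric sum, then so is $\mathcal Iu$. Its frequencies lie in $(-1,1)$ and are congruent modulo one to those of $u$.

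\begin{lemma}
\label{lem:interp}
Let the points of $\mathcal E\subset\Z$ be at least $L>0$ apart, and let $0\le H\le L^2/20$. Suppose that $|u|\le1+H$ on $\mathcal E$, that $|u|\le1$ elsewhere, and that $|u|\le1/2$ at one or both of any two consecutive integers. Then $|\mathcal Iu(\tau)|\le1$ whenever $\operatorname{dist}(\tau,\mathcal E)\ge L/2$.
\end{lemma}

\begin{proof}
The claim is immediate for integer $\tau$. Otherwise choose an integer $l_0$ with $|\tau-l_0|<1$ and $|u(l_0)|\le1/2$. The separation assumptions give
\[
 \sum_{l\in\mathcal E}\frac1{(\tau-l)^2}\le\frac2{L^2}\sum_{k\ge0}\frac1{(k+1/2)^2}=\frac{\pi^2}{L^2}.
\]
Therefore
\[
 |\mathcal Iu(\tau)|\le1-\frac12\varphi(\tau-l_0)+H\sum_{l\in\mathcal E}\varphi(\tau-l)
 \le1-\frac{\sin^2\pi\tau}{\pi^2}\Big(\frac12-\frac{\pi^2H}{L^2}\Big)\le1.\qedhere
\]
\end{proof}

\subsection{The lower bound for random sampling}

We prove Theorem~\ref{thm:ran}(b). Its hypothesis implies $n>2^{15}$. Choose a prime $q$ with $n/8\le q\le n/4$, and set
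\[
 N=q^2-1,\qquad R=\lceil3m/n\rceil,\qquad L=\lfloor N/n\rfloor,\qquad H=\sqrt q/8 .
\]
Then $q>2^{12}$, and
\begin{equation}
 R\le\frac{4m}{n}\le\frac{q}{512\log q},\qquad L\ge\frac q9,\qquad H\le\frac{L^2}{20}.
 \label{eq:parameters}
\end{equation}

\paragraph{Two sequences.}
Take the integers $a_k$ of Lemma~\ref{lem:weil} with $d=2$, and define
\[
 \omega_k=\frac{a_k}{N}+\frac kq,\qquad
 \kappa(l)=\frac1q\sum_{k=0}^{q-1}\cos(2\pi\omega_kl).
\]
This sequence has period $Nq$. Since $N$ and $q$ are coprime, direct summation and Lemma~\ref{lem:weil} give
\begin{equation}
 \kappa(iN)=\begin{cases}1,&q\mid i,\\0,&q\nmid i,\end{cases}
 \qquad\quad |\kappa(l)|\le\frac2{\sqrt q}\quad\text{if }N\nmid l.
 \label{eq:kappa}
\end{equation}

For signs $s_0,\dots,s_{R-1}$, put $u_0(l)=\sum_{i=0}^{R-1}s_i\kappa(l-iN)$. If the signs are independent and uniform and $N\nmid l$, then Hoeffding's inequality and \eqref{eq:parameters} give
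\[
 \mathbb P\{|u_0(l)|>1/4\}\le2e^{-q/(128R)}\le2q^{-4}.
\]
There are fewer than $q^3$ residues modulo $Nq$. We can therefore fix the signs so that $|u_0(l)|\le1/4$ whenever $N\nmid l$. By \eqref{eq:kappa}, $u_0(iN)=s_i$ for $0\le i<R$, and $u_0(iN)=0$ for $R\le i<q$.

\paragraph{The model problem.}
Let $T=RN$ and $Y=1+H$. Let $\Xi$ consist of the numbers in $(-1,1)$ congruent to some $\pm\omega_k$ modulo one. Then $|\Xi|\le4q\le n$. The $nR$ points
\[
 p_{ji}=jL+iN,\qquad 1\le j\le n,\quad 0\le i<R,
\]
lie in $[0,T]$ and are at least $L$ apart, because $nL\le N$. The open intervals $I_{ji}$ of length $L$ centred at these points are thus disjoint. Define
\[
 f_j(y)=\frac1R\sum_{i=0}^{R-1}s_i\,y(p_{ji}).
\]

\paragraph{An output visible in only one interval.}
For each pair $(j,i)$, set
\[
 u_{ji}(l)=u_0(l-jL)+s_iH\kappa(l-p_{ji}),\qquad y_{ji}=\mathcal Iu_{ji}.
\]
By \eqref{eq:poisson}, $y_{ji}\in\mathcal Y(\Xi)$. Let $\mathcal E=p_{ji}+Nq\Z$. There are three cases.
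\begin{itemize}
\item If $l\not\equiv jL$ modulo $N$, then $|u_{ji}(l)|\le1/4+2H/\sqrt q=1/2$.
\item If $l\equiv jL$ modulo $N$ and $l\notin\mathcal E$, the second term vanishes and $|u_{ji}(l)|\le1$.
\item If $l\in\mathcal E$, then $u_{ji}(l)=s_i(1+H)$.
\end{itemize}
Hence $\|y_{ji}\|_\infty\le Y$, and Lemma~\ref{lem:interp} applies. Every point of $\mathcal E$ other than $p_{ji}$ is at distance at least $N(q-R)\ge L$ from $[0,T]$. We conclude that
\begin{equation}
 |y_{ji}|\le1\ \text{ on }[0,T]\setminus I_{ji},\qquad f_j(y_{ji})=1+\frac HR .
 \label{eq:needle}
\end{equation}

\paragraph{A likely missed interval.}
The last step is Bakhvalov's classical averaging argument; see \cite{novak}. Run a random $m$-sample method on zero data. For each seed it visits at most $m$ of the $nR$ intervals. Hence some fixed $I_{ji}$ is visited with probability at most $m/(nR)\le1/3$.

Consider the signals $\pm y_{ji}$ with the continuous noises $\mp\clip_1(y_{ji})$. They do not depend on the seed, and by \eqref{eq:needle} their data vanish outside $I_{ji}$. Whenever the run on zero data misses $I_{ji}$, the runs on these two inputs coincide with it, even for an adaptive method. At least one of the two errors is then $1+H/R$ or more. This happens with probability at least $2/3$, so one fixed sign produces such an error with probability at least $1/3>1/4$.

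Every random method therefore has radius at least $1+H/R$, and
\[
 \frac HR\ge\frac{\sqrt{n/8}}{8}\cdot\frac{n}{4m}>\frac{n^{3/2}}{100\,m}.
\]
Lemma~\ref{lem:realize} completes the proof.\qed

\subsection{The quadratic bound near saturation}

We prove Theorem~\ref{thm:det}(c). Set
\[
 b=\lceil3/\beta\rceil,\quad Q=\lceil n^{1/b}\rceil,\quad N=Q^b\ge n,\quad
 H=\frac{8}{(b+1)Q^2},\quad r=\Big\lfloor\frac{n}{8(b+1)}\Big\rfloor .
\]
For large $n$ we have $r\ge1$ and $2n^{-\beta}<H\le1/5$. The loss is nonincreasing in $m$, so it suffices to treat $m=\lfloor nr/2\rfloor$, which has order $n^2$. Define
\[
 \kappa(l)=\frac1{b+1}\sum_{k=0}^b\cos\frac{2\pi l}{Q^k}.
\]
If $N\mid l$, then $\kappa(l)=1$. Otherwise let $k$ be least with $Q^k\nmid l$. The distance from $l/Q^k$ to $\Z$ is at least $1/Q$, so the corresponding cosine is at most $1-8/Q^2$. Thus $\kappa(l)\le1-H$. The term $k=0$ gives $\kappa(l)\ge-1+2/(b+1)\ge-1+H$. Hence $|\kappa(l)|\le1-H$ whenever $N\nmid l$.

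Let $T=2rn$ and $Y=1+H$. Let $\Xi$ consist of the $\xi\in(-1,1)$ with $2r\xi\equiv\pm Q^{-k}$ modulo one for some $0\le k\le b$. Then $|\Xi|\le8(b+1)r\le n$. Enumerate the odd integers in $(0,T)$ as
\[
 p_{ji}=2r(j-1)+2i-1,\qquad1\le j\le n,\quad1\le i\le r,
\]
and put $f_j(y)=r^{-1}\sum_iy(p_{ji})$.

Let $S$ be the set of delays read by a deterministic method on zero data. It meets at most half of the $nr$ disjoint intervals $(p_{ji}-1,p_{ji}+1)$. For some $j$, the set $J$ of indices $i$ whose intervals miss $S$ therefore has size at least $r/2$. Fix this $j$. Let $u$ vanish at even integers, and define it at odd integers by
\[
 u(p_{ji}+2rl)=\big(1+H\mathbf 1_J(i)\big)\kappa(l),\qquad1\le i\le r,\quad l\in\Z .
\]
Expanding the cosines writes $u$ as a sum of sequences, each of which is multiplied by some $\ee(\pm Q^{-k})$ under a shift by $2r$. Such a sequence is a combination of exponentials whose frequencies satisfy $2r\xi\equiv\pm Q^{-k}$ modulo one. By \eqref{eq:poisson}, $y=\mathcal Iu$ belongs to $\mathcal Y(\Xi)$, and $\|y\|_\infty\le Y$.

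Let $\mathcal E=\{p_{ji}:i\in J\}+2rN\Z$. Outside $\mathcal E$ we have $|u|\le1$, because $(1+H)(1-H)\le1$. Each point of $\mathcal E$ is either some $p_{ji}$ with $i\in J$ or an odd integer outside $[0,T]$. In both cases its distance from $S$ is at least one. Lemma~\ref{lem:interp} with $L=2$ gives $|y|\le1$ on $S$, while $f_j(y)\ge1+H/2$.

With noises $\mp\clip_1(y)$, the signals $\pm y$ both give zero data on $S$. Every deterministic method thus has radius at least $1+H/2>1+n^{-\beta}$, and Lemma~\ref{lem:realize} proves the claim.\qed

\end{document}
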